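\documentclass[11pt,a4paper]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\usepackage{sectsty}
\allsectionsfont{\centering\normalfont\scshape}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\V}{\mathrm{var}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\cov}{\mathrm{cov}}

\title{A short proof of the richness limits\\ for infinite joint species distribution models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Infinite joint species distribution models describe occurrence data for which the list of species grows with sampling. The main theorem of Stolf and Dunson on these models concerns the limiting mean and variance of the number of species in a sample, allowing for covariates and correlation between species. Its proof uses refined expansions of normal tails and quantiles, and a triple integral for bivariate normal probabilities. This article replaces those calculations with one elementary lemma on the species intercepts. We recover the mean and obtain an exact asymptotic formula for the variance, uniformly over all correlation matrices. The variance bounds originally stated are incorrect, as simple examples show, and the formula supplies the correct ones. The limits for sparsity, common species and overall richness follow from the same lemma in a few lines.
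\end{abstract}

\section{Introduction}

Species richness, the number of species present, is a basic summary of a biodiversity survey. When new species keep being discovered, a model for the survey should allow an unlimited pool of species while keeping the richness of each sample finite. The Indian buffet process (\texttt{IBP}) does this for independent species \citep{GG}. The \texttt{TRACE} model of \cite{SD} adds covariates and dependence, by letting the dimension $p$ of a multivariate probit model \citep{CG} grow under a suitably scaled prior on the intercepts. Recent work also treats several sites through a beta-Bernoulli model with a random finite pool \citep{SRD}.

The central result on \texttt{TRACE} is Theorem 2 of \cite{SD}, on the limiting mean and variance of sample richness in the full model.\footnote{Statement numbers and quoted formulas refer to the version of arXiv:2402.13384 in which Theorem 3 is expressed through the integral $C_n$. We have not compared them with the journal's typeset text.} Theirs is the only proof that we know. For the mean, it combines the asymptotic formula for the normal tail with an expansion of the normal quantile, including its $\log\log p$ and constant terms. For the variance, it also uses the representation of the bivariate normal distribution function in \cite{DW}, passes to the limit under an integral, and evaluates a triple integral. The expansions are applied again for common species and for overall richness.

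This article gives a shorter route, based on two observations. First, it pays to integrate out the intercepts before the residuals. The intercepts are independent, so every probability needed is an average of one univariate tail function, or of a product of two values of it. Second, this function is asymptotically a multiple of $e^v$, and the multiple need not be calculated from the normal density. It is forced by the exact occurrence probability built into the model. Once this is known, all the limits are exponential moments. The only tools are dominated convergence, the Cauchy--Schwarz inequality and the normal moment generating function.

Several ingredients have earlier sources. Writing a normal density as an exponential times a factor tending to one, and then applying dominated convergence, is standard in the study of Gaussian extremes initiated for triangular arrays by \cite{HR}; see \citet[proof of Theorem 3.1]{Kab} and the short argument of \citet[Proposition 2.1]{MS}. Those two proofs concern independent copies of a vector, which here would mean independent species. Conditioning on an independent perturbation, so that a tail probability is multiplied by a moment, is the idea of the lemma of \cite{Br}. The pointwise form of our lemma is equivalent to Proposition 3 of \cite{SD}, who obtain it from their expansions. What we add is the identification of the constant without expansions, and the use of mean square convergence to handle all correlations at once. None of these earlier results is assumed.

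One qualification is needed. Part (ii) of the original theorem is false as printed: for independent species it says that the limiting variance is zero. We prove part (i) as stated, and replace part (ii) by an exact formula that holds under weaker assumptions. Section \ref{sec:examples} gives the counterexamples.

\section{Modeling Framework}

\subsection{Model specification}

Let $y_{ij}$ indicate the presence of species $j=1,\dots,p$ in sample $i=1,\dots,n$, and let $x_i\in\mathds{R}^q$ be the covariates of that sample. The \texttt{TRACE} model can be written as
\begin{equation}\label{eq:model}
\begin{gathered}
y_{ij}=\mathds{1}(\alpha_j+v_{ij}>0),\qquad v_{ij}=x_i^{\top}\beta_j+\varepsilon_{ij},\\
\alpha_j\sim N(\mu_p,\tau_p^2),\qquad \beta_j\sim N_q(\nu,\Psi),\qquad \varepsilon_i\sim N_p(0,\Sigma),
\end{gathered}
\end{equation}
where all the $\alpha_j$, $\beta_j$ and $\varepsilon_i$ are independent. With $\Phi$ and $\phi$ the standard normal distribution function and density, the intercept parameters are
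\begin{equation}\label{eq:scale}
\tau_p=(2\log p)^{1/2},\qquad \mu_p=-(1+\tau_p^2)^{1/2}a_p,\qquad \Phi(-a_p)=\frac{\gamma}{\gamma+p},\qquad \gamma>0.
\end{equation}
The model without covariates is the case $x_1=\dots=x_n=0$.

As in the original statements, the hyperparameters are treated as given. Limits are taken as $p\to\infty$ with $n$, $\gamma$, $\nu$, $\Psi$ and the $x_i$ fixed. The correlation matrix $\Sigma=\{\sigma_{jj'}\}$ may depend on $p\ge2$ in any way, and may be singular. The distribution of the column $(v_{1j},\dots,v_{nj})$ does not depend on $j$, $p$ or $\Sigma$, a fact used throughout.

\subsection{Properties of species richness}

We state the results here, numbering the theorems to match those of \cite{SD}. Complete proofs are in the supplementary materials below. Write $n_{i+}=\sum_{j=1}^p y_{ij}$ for the richness of sample $i$. We begin without covariates, where the model resembles the \texttt{IBP}.

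\begin{theorem}\label{thm:base}
Without covariates, $E(n_{i+})=p\gamma/(\gamma+p)\to\gamma$. If also $\Sigma=I$, then $n_{i+}\to\mathrm{Poi}(\gamma)$ in distribution.
\end{theorem}

This is immediate from \eqref{eq:scale}, and we keep the original argument. Its role here is to supply the one constant needed in the general case. To state the main theorem, define
\[
g_i=\exp\Big(x_i^{\top}\nu+\frac12x_i^{\top}\Psi x_i\Big),\qquad m_i=\gamma g_i,\qquad
D_p=\frac{1}{p(p-1)}\sum_{j\ne j'}(e^{\sigma_{jj'}}-1),
\]
where the sum is over ordered pairs.

\begin{theorem}\label{thm:main}
Under \eqref{eq:model} and \eqref{eq:scale}, for $i=1,\dots,n$, (i) $E(n_{i+})\to m_i$; (ii) uniformly over correlation matrices $\Sigma$,
\begin{equation}\label{eq:var}
\V(n_{i+})=m_i+m_i^2D_p+o(1).
\end{equation}
In particular, if $\sigma_{jj'}\in\{\rho_1,\dots,\rho_k\}$ for all $p$ and $j\ne j'$, then
\begin{equation}\label{eq:bounds}
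m_i+m_i^2\min_l(e^{\rho_l}-1)\le\liminf_{p\to\infty}\V(n_{i+})
\le\limsup_{p\to\infty}\V(n_{i+})\le m_i+m_i^2\max_l(e^{\rho_l}-1).
\end{equation}
\end{theorem}

Thus dependence between species affects the limiting variance only through the average $D_p$, and the variance converges exactly when $D_p$ does. Both bounds in \eqref{eq:bounds} are attained when all pairs share a correlation $\rho\ge0$.

The next result contains Propositions 2--4 of \cite{SD}. For $0<\epsilon<1$, let $c_i^{(\epsilon)}$ count the species that are common in sample $i$, meaning that $\Phi(\alpha_j+x_i^{\top}\beta_j)>\epsilon$.

\begin{proposition}\label{prop:common}
Under \eqref{eq:model} and \eqref{eq:scale}, $p\,\pr(y_{ij}=1)\to m_i$ and $E(c_i^{(\epsilon)})\to m_i\exp\{-\Phi^{-1}(\epsilon)-1/2\}$.
\end{proposition}

Finally, consider the overall richness $p_n^*$, the number of species present in at least one of the $n$ samples.

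\begin{theorem}\label{thm:total}
Under \eqref{eq:model} and \eqref{eq:scale}, $E(p_n^*)\to L_n=\gamma e^{-1/2}E\{\exp(\max_{i\le n}v_{i1})\}$. If $\Sigma=I$, then $p_n^*\to\mathrm{Poi}(L_n)$ in distribution. Without covariates, $L_n=\gamma e^{-1/2}(2\pi)^{1/2}C_n$, where
\[
C_n=\int_0^1\{1-(1-t)^n\}\exp\big[-\Phi^{-1}(t)+\{\Phi^{-1}(t)\}^2/2\big]\,dt.
\]
\end{theorem}

The case without covariates is the original Theorem 3, with $C_n$ as it appears in the original proof; the statement there misprints $(1-t)^n$ as $(1-t^n)$. Taking $n=1$ shows that the Poisson limit of Theorem \ref{thm:base} also holds with covariates, with mean $m_i$ in place of $\gamma$.

\section{Assessment of the variance bounds in examples}\label{sec:examples}

Let $d_-$ and $d_+$ be the smallest and largest of the numbers $|e^{\rho_l}-1|$. Theorem 2(ii) of \cite{SD} and its version without covariates, their Proposition 1, place the limiting variance in the respective intervals
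\[
J_2=\big[m_i(1+m_i/2)d_-,\ m_i(1+m_i/2)d_+\big],\qquad
J_1=\big[\gamma+\gamma^2d_-/2,\ \gamma+\gamma^2d_+/2\big].
\]
Take $x_i=0$ and $\gamma=1/2$, and consider three scenarios for the off-diagonal entries: 1) (independent) $\sigma_{jj'}=0$; 2) (common) $\sigma_{jj'}=\log(5/2)$; 3) (alternating) $\sigma_{jj'}=(-1)^{j+j'}\log(3/2)$. Each matrix has the form $(1-\rho)I+\rho ss^{\top}$ with $0\le\rho<1$ and $s\in\{-1,1\}^p$, so it is positive definite. In the third scenario each sign occurs for asymptotically half of the pairs, giving $D_p\to(1/2-1/3)/2=1/12$.

Table \ref{tab:examples} shows that both ends of both intervals can fail. The first row does not rely on Theorem \ref{thm:main}, since $n_{i+}$ is then binomial.

\begin{table}[ht]
\centering
\caption{Limiting variance of sample richness and the intervals originally stated, for $\gamma=1/2$ without covariates.}
\label{tab:examples}
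\vspace{0.2cm}
\begin{tabular}{lcccc}
Scenario & $\lim D_p$ & $\lim\V(n_{i+})$ & $J_2$ & $J_1$\\[3pt]
Independent & $0$ & $1/2$ & $\{0\}$ & $\{1/2\}$\\
Common & $3/2$ & $14/16$ & $\{15/16\}$ & $\{11/16\}$\\
Alternating & $1/12$ & $25/48$ & $[10/48,\,15/48]$ & $[26/48,\,27/48]$
\end{tabular}
\end{table}

There are three reasons for the discrepancies. The original calculation sums the covariances over $j<j'$ without the factor two. It replaces $\int_0^{\sigma}e^u\,du$ by its absolute value. In $J_2$, the factor $d_\pm$ also multiplies the Poisson term $m_i$.

The lower and upper limits in \eqref{eq:bounds} cannot in general be replaced by a limit. Fix $0<\rho<1$ and a set $A$ of positive integers with no asymptotic density. For $j\ne j'$, put $\sigma_{jj'}=\rho$ if both indices lie in $A$, and $\sigma_{jj'}=0$ otherwise. Then $D_p=(e^\rho-1)|A\cap\{1,\dots,p\}|^2/p^2+o(1)$ does not converge, although the correlations take only two values.

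\section{Discussion}

All the limits above express one fact: given the covariate and residual contribution $v_{ij}$, species $j$ is present with probability close to $\gamma\exp(v_{ij}-1/2)/p$. This explains why the factor $g_i$ and the terms $e^{\sigma_{jj'}}-1$ are lognormal moments. It also shows that normality of the regression coefficients is inessential. The proofs apply to independent and identically distributed $\beta_j$ with any fixed law satisfying $E\{\exp(4|x_i^{\top}\beta_1|)\}<\infty$ for each $i$, on setting $g_i=E\{\exp(x_i^{\top}\beta_1)\}$.

Like the original results, ours hold for fixed $n$ and give no rate of convergence. Error bounds that allow $n$ to grow with $p$ would be useful in choosing a truncation level for large surveys.

\newpage
\section*{Supplementary materials}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S.\arabic{section}}
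\renewcommand{\theequation}{S.\arabic{equation}}

\section{Proofs}

Define
\[
T_p(v)=p\,\pr(\alpha_1+v>0),\qquad T(v)=\gamma e^{v-1/2}.
\]
If $V$ is independent of $\alpha_j$, conditioning on $V$ gives $p\,\pr(\alpha_j+V>0)=E\{T_p(V)\}$.

\subsection{Proof of Theorem \ref{thm:base}}

Without covariates, $Z=v_{i1}$ is standard normal and $\alpha_1+Z\sim N(\mu_p,1+\tau_p^2)$. By \eqref{eq:scale},
\begin{equation}\label{eq:exact}
E(n_{i+})=E\{T_p(Z)\}=p\,\Phi(-a_p)=\frac{p\gamma}{\gamma+p}\to\gamma.
\end{equation}
If $\Sigma=I$, then $n_{i+}$ is binomial with $p$ trials and mean tending to $\gamma$, which gives the Poisson limit. \qed

\subsection{Proof of Theorem \ref{thm:main}}

We first show that \eqref{eq:exact} determines the limit of $T_p$. Write $\|X\|=\{E(X^2)\}^{1/2}$.

\begin{lemma}\label{lem:tail}
If $V$ is a random variable with $E(e^{4|V|})<\infty$, then $\|T_p(V)-T(V)\|\to0$.
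\end{lemma}

\begin{proof}
For $a\ge0$ we have $\phi(a+1)\le\Phi(-a)\le e^{-a^2/2}$, by integrating $\phi$ over $[a,a+1]$ and by Chernoff's bound. Since $a_p\to\infty$, taking logarithms at $a=a_p$ gives $a_p^2\sim2\log(1+p/\gamma)\sim\tau_p^2$. Hence $\lambda_p=-\mu_p/\tau_p^2\to1$.

The density of $-\alpha_1$ at $u$ is proportional to $\exp\{\lambda_pu-u^2/(2\tau_p^2)\}$. Thus, for some constant $b_p>0$,
\[
T_p(v)=b_pG_p(v),\qquad G_p(v)=\int_{-\infty}^v\exp\{\lambda_pu-u^2/(2\tau_p^2)\}\,du.
\]
The integrand tends to $e^u$, and is at most $e^{u/2}+e^{2u}$ once $1/2\le\lambda_p\le2$. So $G_p(v)\to e^v$ by dominated convergence, and $0\le G_p(v)\le3e^{2|v|}$ for all such $p$ and all $v$. A second application of dominated convergence gives $\|G_p(V)-e^V\|\to0$.

In particular, $E\{G_p(Z)\}\to E(e^Z)=e^{1/2}$ for standard normal $Z$. But $b_pE\{G_p(Z)\}\to\gamma$ by \eqref{eq:exact}. Therefore $b_p\to\gamma e^{-1/2}$, and the lemma follows.
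\end{proof}

Fix $i$. Every $v_{ij}$ has the distribution of $V\sim N(x_i^{\top}\nu,\,1+x_i^{\top}\Psi x_i)$. Lemma \ref{lem:tail} gives part (i):
\[
E(n_{i+})=E\{T_p(V)\}\to E\{T(V)\}=\gamma e^{-1/2}E(e^V)=m_i.
\]

For $j\ne j'$, the intercepts $\alpha_j$ and $\alpha_{j'}$ are independent of each other and of $(v_{ij},v_{ij'})$, which is a normal pair with covariance $\sigma_{jj'}$. Conditioning on this pair, and using its moment generating function, we get respectively
\[
p^2E(y_{ij}y_{ij'})=E\{T_p(v_{ij})T_p(v_{ij'})\},\qquad
E\{T(v_{ij})T(v_{ij'})\}=m_i^2e^{\sigma_{jj'}}.
\]
Replacing $T_p$ by $T$ one factor at a time, the Cauchy--Schwarz inequality yields
\[
\big|p^2E(y_{ij}y_{ij'})-m_i^2e^{\sigma_{jj'}}\big|
\le\|T_p(V)-T(V)\|\,\big\{\|T_p(V)\|+\|T(V)\|\big\}.
\]
The right side does not depend on $j$, $j'$ or $\Sigma$, and tends to zero by Lemma \ref{lem:tail}. Sum over the $p(p-1)$ ordered pairs and divide by $p^2$. Since $0<1+D_p\le e$, this gives $E\{n_{i+}(n_{i+}-1)\}=m_i^2(1+D_p)+o(1)$. As $E(n_{i+})$ does not depend on $\Sigma$,
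\[
\V(n_{i+})=E\{n_{i+}(n_{i+}-1)\}+E(n_{i+})-\{E(n_{i+})\}^2=m_i+m_i^2D_p+o(1)
\]
uniformly in $\Sigma$. The bounds \eqref{eq:bounds} follow because the average $D_p$ lies between its smallest and largest terms. \qed

\subsection{Proof of Proposition \ref{prop:common}}

The first limit is Theorem \ref{thm:main}(i), since $p\,\pr(y_{ij}=1)=E(n_{i+})$. For the second, apply Lemma \ref{lem:tail} to $V=x_i^{\top}\beta_1-\Phi^{-1}(\epsilon)$. Then $E(c_i^{(\epsilon)})=E\{T_p(V)\}\to\gamma e^{-1/2}E(e^V)=m_i\exp\{-\Phi^{-1}(\epsilon)-1/2\}$. \qed

\subsection{Proof of Theorem \ref{thm:total}}

Species $j$ is present in some sample exactly when $\alpha_j+\max_iv_{ij}>0$. The distribution of $M=\max_iv_{i1}$ does not depend on $p$, and $e^{4|M|}\le\sum_ie^{4|v_{i1}|}$ is integrable. Lemma \ref{lem:tail} gives $E(p_n^*)=E\{T_p(M)\}\to\gamma e^{-1/2}E(e^M)=L_n$. If $\Sigma=I$, the species are independent and identically distributed, so $p_n^*$ is binomial with $p$ trials and converges in distribution to $\mathrm{Poi}(L_n)$.

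Without covariates, $M$ is the maximum of $n$ independent standard normal variables, so
\[
E(e^M)=\int_{-\infty}^{\infty}e^{-u}\,\pr(M>-u)\,du
=\int_{-\infty}^{\infty}e^{-u}\big[1-\{1-\Phi(u)\}^n\big]\,du.
\]
The substitution $t=\Phi(u)$ turns this integral into $(2\pi)^{1/2}C_n$. \qed

\end{document}
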